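# Lower Bounds for Distance Queries in Weighted Recursive State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Kragl, Mishra and Pavlogiannis showed how to preprocess a recursive state machine (RSM), weighted over a finite-height semiring, so that a distance query of stack height $n$ takes $O(n\theta^2)$ semiring operations. Here $\theta$ bounds the number of entries of a module. For superconfiguration queries on sparse RSMs they save a factor logarithmic in the extra space.

We show that both bounds are optimal for polynomial-space data structures that reach the semiring through its operation tables. There is an RSM with six modules and size $O(\theta)$ on which every randomized structure with $s$ bits of memory needs $\Omega(n\theta^2/\log(sn\theta))$ table lookups, once $n$ exceeds a constant multiple of $\log(sn\theta)$. The hard semirings have polynomial size and height two, the least height possible. Under the Strong Exponential Time Hypothesis (SETH), one fixed semiring of height two also rules out query time $O(n\theta^{2-\varepsilon})$ on a RAM after polynomial preprocessing.

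We add two results for straight-line query programs. Over worst-case semirings we determine the tradeoff for long queries, including its leading constant, for every fixed call graph of positive entropy. For programs that do not depend on the weights, we prove the bound $\Omega(n\theta^2/\log(sn\theta))$ over every nontrivial idempotent semiring, under the same condition on $n$.

## 1 Introduction

**Weighted RSMs.** An RSM [2] models a recursive program by one module per procedure. The entries of a module represent the values passed to the procedure. Weights from a semiring describe the effect of each transition, and the distance to a configuration describes all executions that reach a program point under a given call stack [3].

**Problems considered.** Chatterjee et al. [1] divide the computation of distances into a preprocessing phase and individual queries. A *configuration query* gives a node and a stack of call sites. A *superconfiguration query* gives a node and only the procedures on the stack. We ask how far preprocessing can reduce the cost of either query.

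**Previous results.** Queries of stack height $n$ take $O(n\theta^2)$ operations [1, Theorem 2]. An RSM is *sparse* if each module calls a bounded number of modules. In that case, storing $x$ matrices per module reduces the cost of superconfiguration queries by a factor $\log x$ [1, Theorem 6]. No lower bounds are given in [1].

A query amounts to evaluating a weighted automaton on a word, so known lower bounds for that problem apply. SETH gives $n\theta^{1-o(1)}$ after polynomial preprocessing [6]. The Min-Weight Clique hypothesis gives $(n\theta^2)^{1-o(1)}$ for dense automata over the tropical semiring, which has infinite height [4]. These bounds are conditional, are at most linear in the size of the machine per symbol, and do not resolve logarithmic factors.

| Model | Semirings | RSMs | Upper bound | Our lower bound |
|---|---|---|---|---|
| Table | height 2 | sparse, size $O(\theta)$ | $O(n\theta^2/\log s)$ | $\Omega(n\theta^2/\log s)$ |
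| Table | height 2 | $\Theta(\theta^{0.1})$ modules | $O(n\theta^2)$ | $\Omega(n\theta^2)$ |
| RAM, under SETH | one, of height 2 | sparse, size $O(\theta)$ | $n\theta^{2+o(1)}$ | $n\theta^{2-o(1)}$ |
| Oblivious | every nontrivial one | sparse | $O(n\theta^2/\log s)$ | $\Omega(n\theta^2/\log s)$ |

*Table 1. Query cost for $n=\theta^{\Theta(1)}$ and polynomial space $s\ge(n\theta)^3$. The upper bounds follow from [1]. The RAM row assumes polynomial preprocessing time and weights of polylogarithmic length. Section 2 defines the other models.*

**Our contributions.**

1. *Height two.* We prove an unconditional lower bound on lookups in the operation tables (Theorem 1). Preprocessing time is unlimited, and queries may be adaptive and randomized. The cost per stack symbol is nearly quadratic in the size of the entire RSM. The theorem also shows that the logarithmic speedup fails without a restriction on the call graph.
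2. *A fixed semiring.* Under randomized SETH, the exponent 2 is optimal on a RAM for one explicit semiring of height two (Theorem 2).
3. *The exact tradeoff.* Fix a call graph of spectral radius $\lambda>1$. With $x\theta^2$ stored values, straight-line queries over worst-case semirings need, and can be answered with,
$$(1\pm o(1))\,\frac{n\theta^2\log\lambda}{\log(x+n/\theta)}$$
multiplications, as $x$ and $n/\log(x\theta)$ grow (Theorem 3).
4. *Every semiring.* If the stored expressions and query programs do not depend on the weights, only a logarithmic speedup is possible over any nontrivial idempotent semiring (Theorem 4).

**Technical contribution.** Over a semiring of height $H$, each answer is the sum of at most $H$ products of $n$ stored values. A short query program therefore always exists, and a lower bound at small height must show that it is hard to find. We hide an arbitrary Boolean function in the multiplication of a height-two semiring, using words that spell each argument twice. A recursive module of linear size then generates all $\theta^2$ words needed for one test.

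Proofs appear in Appendices A–C.

## 2 Preliminaries

Logarithms have base two unless another base is shown.

**Semirings.** An *idempotent semiring* $(D,\oplus,\otimes,\bar0,\bar1)$ consists of an idempotent commutative monoid $(D,\oplus,\bar0)$ and a monoid $(D,\otimes,\bar1)$. Multiplication distributes over addition on both sides, and $\bar0$ annihilates. Write $a\sqsubseteq b$ if $a\oplus b=a$. The *height* is the largest number of strict steps in a chain. The only semiring of height one is the Boolean semiring. Outside Section 5, all semirings have finite height, so infinite sums are well defined.

**Recursive state machines.** An RSM is a finite collection of modules. A module has entries, exits, internal nodes and boxes. Each box $b$ calls a module. It has a call node $\langle b,e\rangle$ for each entry $e$ of that module, and a return node $\langle b,o\rangle$ for each exit $o$. Weighted transitions lead from entries, internal nodes and return nodes to exits, internal nodes and call nodes of the same module. The *size* of the RSM is its number of nodes and transitions.

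A *configuration* $\langle u,S\rangle$ is a node with a stack of boxes, which we write bottom first. A transition to $\langle b,e\rangle$ pushes $b$ and moves to $e$. A transition to an exit $o$ pops the top box $b$ and moves to $\langle b,o\rangle$. In [1], transitions into exits must have weight $\bar1$. Subdividing these transitions ensures this at a constant factor in size.

**Distances.** Fix a source $\langle e_0,\epsilon\rangle$, where $e_0$ is an entry and $\epsilon$ is the empty stack. The weight of a computation is the product of its transition weights, in order. The distance $d(c)$ is the sum of the weights of all computations from the source to $c$.

A *superconfiguration* replaces each box of the stack by the module containing it. Its distance is the sum over the matching configurations. The *height* of a query is the length of its stack.

**Queries as matrix products.** The *call graph* has one vertex per module and one edge per box. For a box $b$, let $A_b[e,e']$ be the sum of the weights of the computations from $\langle e,\epsilon\rangle$ to $\langle e',b\rangle$. Cutting a computation at the pushes that are never undone gives, for every entry $e$,
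$$d(\langle e,b_1\cdots b_n\rangle)=(A_{b_1}\cdots A_{b_n})[e_0,e].$$
Multiplying a vector by $z$ matrices at a time yields the blocking method of [1, Section 4.3].

**Proposition 1 (after [1]).** *Suppose that modules have at most $\theta$ entries. If the product matrix of every walk of length at most $z$ in the call graph is stored, then a query of height $n$ at an entry takes at most $\lceil n/z\rceil\theta^2$ multiplications and as many additions.*

For superconfigurations, one first adds the matrices of parallel boxes.

**Cost models.** Besides the RAM, we use three models. None limits preprocessing time.

- A *table scheme* receives the semiring as its two operation tables. Preprocessing reads everything and writes $s$ bits. A query may use these bits, the weighted RSM and arbitrary computation for free. It pays only for table lookups. The two phases may share random coins. For each input and query, the answer must be correct with probability at least $2/3$.
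- An *algebraic scheme* stores $s$ semiring elements. Each query is answered by a straight-line program of additions and multiplications on the stored elements, $\bar0$ and $\bar1$. The elements and programs may depend arbitrarily on the instance. This is the semiring version of Yao's semigroup model [11].
- An *oblivious scheme* fixes $s$ expressions built from the transition weights, $\bar0$, $\bar1$, $\oplus$ and $\otimes$, and stores their values. It also fixes, for each query, a straight-line program on these values. It must be correct for all assignments of weights from the given semiring.

In the last two models, a transition weight used by a query counts as stored. Proposition 1 applies in all three models on the RSMs we use.

## 3 Queries over Semirings of Height Two

In this section we construct the hard semirings and the RSM, and then derive two lower bounds from them.

### 3.1 Copy Semirings

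**Intuition.** We want to hide a function $\varphi:\{0,1\}^\ell\to\{0,1\}$ in the multiplication. At height two, any two distinct nonzero elements add up to the least element $\bot$. Distributivity is then guaranteed if products other than $\bot$ can be cancelled.

We obtain this property by writing each argument of $\varphi$ twice. A factor covering more than half of such a word determines the argument, so $\varphi$ can be evaluated when that factor is formed. Any shorter factor is determined by the rest of the word.

**Blocks and fragments.** Fix $\ell,m\ge1$. For $\tau\in\{0,1\}^\ell$, the *block* $B_\tau$ is the word
$$B_\tau={\vdash}\,\tau\,\#\,\tau\,{\dashv}$$
of length $2\ell+3$. A *fragment* is a nonempty factor (contiguous subword) of a block. It is *short* if its length is at most $\ell+1$, and *long* otherwise.

The two copies of each bit lie $\ell+1$ positions apart. A long fragment $f$ therefore contains a copy of every bit. It also contains one of the three markers, which fixes its position. Hence there are unique $\alpha,\beta,\tau$ with $\alpha f\beta=B_\tau$. Put $\tau(f)=\tau$, and define the *name* of $f$ as $\hat f=(\alpha,\beta)$. A short fragment is its own name.

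**Names of factors.** Let $\mathcal L$ be the set of concatenations of $m$ blocks, and let $F$ be the set of factors of words in $\mathcal L$. A *context* of $y\in F$ is a pair $(\gamma,\delta)$ with $\gamma y\delta\in\mathcal L$.

Cutting $y$ in the middle of each occurrence of ${\dashv}{\vdash}$ divides it into fragments, called its *pieces*. The name $\hat y$ is the sequence of their names. The empty word has the empty sequence as its name. All words of $\mathcal L$ have the same name, which we call $\mathsf{ok}$.

**Lemma 1 (Names).** *Let $y,y'\in F$.*

*(a) If $\hat y=\hat y'$, then $y$ and $y'$ have the same contexts.*

*(b) If $y$ and $y'$ have a common context, then $\hat y=\hat y'$.*

Consequently, $\hat y$ and $\hat z$ determine whether $yz\in F$, and if so they determine $\widehat{yz}$.

**The semiring.** A pair $(y,z)$ *exposes* $\tau$ if the last piece $f$ of $y$ and the first piece $g$ of $z$ are short, and $fg$ is a long fragment with $\tau(fg)=\tau$. This too depends only on $\hat y$ and $\hat z$.

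The domain of $D_\varphi$ consists of all names and two further elements, $\bar0$ and $\bot$. Put $\bar1=\hat\epsilon$. Addition is idempotent, has neutral element $\bar0$, and maps any two distinct nonzero elements to $\bot$. A product with $\bar0$ is $\bar0$, and any other product with $\bot$ is $\bot$. On names,
$$
\hat y\otimes\hat z=
\begin{cases}
\widehat{yz}&\text{if } yz\in F \text{ and } (y,z) \text{ exposes no } \tau \text{ with } \varphi(\tau)=1,\\
\bot&\text{otherwise.}
\end{cases}
$$

**Lemma 2 (Semiring).** *For every $\varphi$, the structure $D_\varphi$ is an idempotent semiring of height two. Suppose that $y_1\cdots y_k=B_{\tau_1}\cdots B_{\tau_m}$ and every $y_i$ has length at most $\ell+1$. Then $\hat y_1\otimes\cdots\otimes\hat y_k$ is $\bot$ if some $\varphi(\tau_t)=1$, and is $\mathsf{ok}$ otherwise.*

**Lemma 3 (Locality).** *The domain and the addition of $D_\varphi$ do not depend on $\varphi$. Elements have $O(\ell+\log m)$ bits. A product can be computed in time $\mathrm{poly}(\ell,\log m)$ with at most one evaluation of $\varphi$.*

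### 3.2 An RSM of Linear Size

Let $\theta,r\ge2$ be powers of two. In this section $i$ and $j$ range over bit strings of length $\log\theta$, and $e_0$ is the entry indexed by the all-zero string. We define an RSM $\mathcal R_{\theta,r}$ whose transitions are labeled with words. The weight of a transition is the name of its label.

**The swap module.** The module $W$ has an entry $p_v$ for every bit string $v$ of length at most $\log\theta$, and an exit $o_j$ for every $j$. It has two boxes $c_0,c_1$, both calling $W$. For $\sigma\in\{0,1\}$, its transitions are
$$
p_{v\sigma}\xrightarrow{\ \epsilon\ }\langle c_\sigma,p_v\rangle,\qquad
p_\epsilon\xrightarrow{\ j\#\ }o_j,\qquad
\langle c_\sigma,o_j\rangle\xrightarrow{\ \sigma\ }o_j .
$$
By induction on $|v|$, exactly one computation enters $W$ at $p_v$ and returns through $o_j$. Its label is $j\#v$.

**The query modules.** Let $\Lambda=\{0,1\}^{\log r}\cup\{{\vdash},\#,{\dashv}\}$. There is one module $M_a$ for each $a\in\Lambda$, and all are copies of one another. Each has entries $e_i$ and no exits. It has one box $c$ calling $W$ and, for each $a\in\Lambda$, one box $b_a$ calling $M_a$. Its transitions are
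$$
e_0\xrightarrow{\ {\vdash}i\ }\langle b_\vdash,e_i\rangle,\qquad
e_i\xrightarrow{\ a\ }\langle b_a,e_i\rangle\quad(a\in\{0,1\}^{\log r}),\qquad
e_j\xrightarrow{\ j{\dashv}\ }\langle b_\dashv,e_0\rangle,
$$
$$
e_i\xrightarrow{\ \epsilon\ }\langle c,p_i\rangle,\qquad
\langle c,o_j\rangle\xrightarrow{\ \epsilon\ }\langle b_\#,e_j\rangle .
$$
The source is the entry $e_0$ of $M_\dashv$. The RSM has $r+4$ modules, fewer than $2\theta$ entries per module, and size $O(r^2\theta)$.

**The queries.** Let $L$ be a positive multiple of $\log r$, and set $\ell=L+2\log\theta$. For $u_1,\dots,u_m\in\{0,1\}^L$, read
$${\vdash}u_1\#u_1{\dashv}\ \cdots\ {\vdash}u_m\#u_m{\dashv}$$
as a word over $\Lambda$, and hence as a stack of boxes $b_a$. Let $q(u_1,\dots,u_m)$ be the configuration with this stack and node $e_0$. Its height is $m(2L/\log r+3)$. No other configuration has the same superconfiguration.

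**Lemma 4 (Distances).** *Over $D_\varphi$, the distance to $q(u_1,\dots,u_m)$ is $\bot$ if $\varphi(i\,u_t\,j)=1$ for some $t,i,j$. Otherwise it is $\mathsf{ok}$.*

### 3.3 A Lower Bound for Table Schemes

Each of these queries computes the OR of $m\theta^2$ values of $\varphi$. If there are many more disjoint queries than stored bits, preprocessing cannot help with most of them. The next lemma makes this precise. It is a form of the known results on help bits in decision trees [10], and we prove the version we need.

**Lemma 5 (Advice).** *Let $s,N\ge1$ and $K=400sN$. Suppose that a randomized algorithm receives $s$ bits of advice about $X_1,\dots,X_K\in\{0,1\}^N$. Given any index $t$, it reads at most $T$ input bits and outputs $\mathrm{OR}(X_t)$ with probability at least $2/3$. Then $T\ge N/9$.*

**Theorem 1 (Height two).** *Let $\theta,r\ge2$ be powers of two, let $s\ge1$, and put $z=\lceil\log_r(400sn^2\theta^2)\rceil$. Suppose that $n\ge2z+3$. There is a family of height-two semirings on a common domain of size $(rsn\theta)^{O(1)}$, and a weighting of $\mathcal R_{\theta,r}$ in this domain, with the following property. Every table scheme for this family that uses $s$ bits and answers all configuration queries of height at most $n$ makes at least*
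$$\frac{\theta^2}{9}\left\lfloor\frac{n}{2z+3}\right\rfloor$$
*lookups in the worst case. The same holds for superconfiguration queries.*

*Remark 1 (Comparison with the upper bounds).* For $r=2$, the RSM is sparse and has size $O(\theta)$, and the bound is $\Omega(n\theta^2/\log(sn\theta))$. If $s\ge\theta^{2+\varepsilon}$ is large and $n\le s^{O(1)}$, then $s$ bits hold $s^{\Omega(1)}$ matrices. Proposition 1 then gives the matching bound $O(n\theta^2/\log s)$.

For $r=\Theta(\theta^{\varepsilon})$ and $s,n\le\theta^{O(1)}$, the number $z$ is bounded and the lower bound is $\Omega(n\theta^2)$. This matches [1, Theorem 2].

The height cannot be lowered, because the tables of the Boolean semiring need no lookups.

### 3.4 A Lower Bound on the RAM

When $\varphi$ is given by a circuit, the operations of $D_\varphi$ are efficient. Let $\mathcal D$ be the union of the semirings $D_\varphi$ over all $\ell$, $m$ and circuits $\varphi$. The elements $\bar0,\bar1,\bot$ are shared, and every other element is tagged with $(\ell,m,\varphi)$. Sums and products of elements with different tags are $\bot$.

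**Theorem 2 (A fixed semiring).** *The structure $\mathcal D$ is an idempotent semiring of height two with polynomial-time operations.*

*Let $c\ge1$ and $\beta,\varepsilon>0$. Suppose that a bounded-error RAM data structure preprocesses $\mathcal R_{\theta,2}$, with weights in $\mathcal D$, in time $O(\theta^c)$. Suppose also that it answers configuration queries, or superconfiguration queries, of height at most $n=\lfloor\theta^\beta\rfloor$ in time $O(n\theta^{2-\varepsilon})$. Both times may carry a factor polynomial in the bit length of a weight.*

*Then, for some $\delta>0$, satisfiability of circuits $\varphi$ with $\ell$ inputs can be decided in randomized time $2^{(1-\delta)\ell}\,\mathrm{poly}(|\varphi|)$. In particular, randomized SETH fails.*

## 4 The Exact Tradeoff for a Fixed Call Graph

In this section we determine the optimal cost of algebraic schemes, with no bound on the height of the semiring. Unlike Remark 1, the result also covers space only slightly larger than $\theta^2$.

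**The cost function.** Let $\Gamma$ be a finite directed multigraph in which every vertex is reachable from a root. Let $\lambda$ be the spectral radius of its adjacency matrix. Its *entropy* is $\log\lambda$.

Consider weighted RSMs with call graph $\Gamma$, source in the root module, and at most $\theta$ entries per module. Let $T_\Gamma(\theta,x,n)$ be the least $T$ such that each of them has an algebraic scheme that stores at most $x\theta^2$ elements and answers every configuration query of height $n$ at an entry with at most $T$ multiplications.

**Intuition.** For the lower bound we give every transition its own letter as weight. We then choose a random stack and a random computation leading to it. The query program must assemble the label of this computation from stored parts. Stored or reused parts rarely cover more than $\log_\lambda(x+n/\theta)$ letters, so about $n/\log_\lambda(x+n/\theta)$ further concatenations are needed. One multiplication supplies only about $\theta^{-2}$ of these in expectation.

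**Theorem 3 (Exact tradeoff).** *Fix $\Gamma$ with $\lambda>1$. As $x\to\infty$ and $n/\log(x\theta)\to\infty$, uniformly in $\theta\ge1$,*
$$T_\Gamma(\theta,x,n)=(1\pm o(1))\,\frac{n\theta^2\log\lambda}{\log(x+n/\theta)}.$$

*Remark 2.* If $\Gamma$ has no parallel edges, configurations and superconfigurations coincide. The blocking method of [1] is therefore optimal, including its leading constant, when $x\ge n/\theta$. The block length should be chosen from the spectral radius, which can be much smaller than the maximum out-degree.

## 5 Oblivious Queries over Any Semiring

The preceding bounds use semirings built for the purpose. In this section the semiring is arbitrary and the scheme is oblivious. The RSM is nonrecursive, so finite height is not needed.

**A layered RSM.** Fix $\theta,L,m\ge1$. The RSM has levels $0,\dots,m(2L+3)$. Each level has two identical modules, with entries $\mathsf{before},\mathsf{after},1,\dots,\theta$ and no exits. Each module before the last level has two boxes, $0$ and $1$, which call the two modules of the next level. A stack is thus a bit string, and configurations coincide with superconfigurations. We call a transition into box $\sigma$ a *step on $\sigma$*.

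Every level but the last has steps $\mathsf{before}\to\mathsf{before}$ and $\mathsf{after}\to\mathsf{after}$ on both bits. The levels form $m$ *stages*. In each stage, the consecutive levels have these additional steps:

1. one level with $\mathsf{before}\to i$ on bit $0$, for all $i$;
2. $L$ levels with $i\to i$ on both bits, forming the *left track* $i$;
3. one level with $i\to j$ on bit $0$, for all $i,j$;
4. $L$ levels with $j\to j$ on both bits, forming the *right track* $j$;
5. one level with $j\to\mathsf{after}$ on bit $0$, for all $j$.

The source is $\mathsf{before}$ at level $0$, and queries ask for $\mathsf{after}$ at the last level.

**Intuition.** Every computation from source to target uses exactly one of the $m\theta^2$ crossings in item 3. We choose the query so that any stored value that detects a computation also detects many variants of it. Each stored value is then useful for only a constant number of crossings, on average.

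**Theorem 4 (Every semiring).** *Let $\theta,s\ge1$ and $L=\lceil2\log(sn\theta^2)\rceil$. Suppose that $m=\lfloor n/(2L+3)\rfloor\ge1$. Over every idempotent semiring with $\bar0\ne\bar1$, every oblivious scheme for the layered RSM with $s$ stored values reads at least $m\theta^2/11$ of them on some query of height at most $n$.*

A program whose output uses $t$ stored values performs at least $t-1$ operations. Since the RSM has $O(n)$ modules, Proposition 1 matches the bound up to a constant factor when $s\ge(n\theta^2)^{1+\varepsilon}$ is large.

## 6 Related Work

**Evaluating automata.** Lifshits et al. [7] speed up the Viterbi algorithm by tabulating products for short words. The upper bound in Theorem 3 combines their method with that of [1]. Faster algorithms are known for small semirings [1], for Boolean matrix-vector products [16], and for automata of bounded ambiguity [17].

Bringmann et al. [5] formulate the hardness of dense Boolean automata as a hypothesis, which we do not use. Under nondeterministic SETH, neither the dense Boolean problem nor the dense tropical problem has a tight deterministic reduction from satisfiability [4, 5]. Theorem 2 gives such a reduction for a semiring of height two. Keeping the preprocessed instance small, as that reduction does, is a standard device; see [6].

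**The preprocessing phase.** Lower bounds for pushdown and Dyck reachability, such as [18, 19], concern the one-time computation. They do not constrain the queries that follow it.

**Techniques.** That monoids with cancellation away from an absorbing element give *flat semirings* is known; see [8]. Lemma 1 shows that $\mathcal L$ is *substitutable* in the sense of Clark and Eyraud [9]. What we add is the embedding of an arbitrary function, at one evaluation per product, and its realization in an RSM of linear size.

Queries that cross a complete bipartite graph between two families of tracks follow Backurs and Tzamos [4]. Counting through parse trees goes back to Jerrum and Snir [12], who treat products of distinct matrices without preprocessing. For $\theta=1$, Theorem 3 is close to the bounds on word chains [13]. Its random stack follows Parry's measure [14]. Theorem 4 uses positive and negative test inputs in the manner of monotone circuit lower bounds [15].

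## 7 Conclusion

For table schemes with polynomial space, the general and the sparse query bounds of [1] are optimal up to constant factors, already at height two. For algebraic schemes and long queries, the entropy of the call graph determines the leading constant.

Our results do not settle the complexity of adaptive algorithms over semirings of constant size, where [1] obtains further speedups. It also remains open whether Theorem 2 holds for a domain used in practice, such as linear constant propagation.

## A Proofs of Section 3

**Proof of Lemma 1.** (a) Let $\gamma y\delta\in\mathcal L$. The pieces of $y$ lie in distinct blocks of this word. The short pieces are unchanged in $y'$. A long piece $f$ with name $(\alpha,\beta)$ lies in the block $\alpha f\beta$. The corresponding piece $f'$ has the same name, so $\alpha f'\beta$ is also a block. Hence $\gamma y'\delta\in\mathcal L$. The converse is symmetric.

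(b) Let $\gamma y\delta$ and $\gamma y'\delta$ belong to $\mathcal L$. All words of $\mathcal L$ have the same length and the same marker positions. Thus $y$ and $y'$ divide into corresponding pieces $f,f'$ of equal length, which lie in blocks $\alpha f\beta$ and $\alpha f'\beta$ with the same $\alpha,\beta$.

If these pieces are long, both have name $(\alpha,\beta)$. If they are short, neither contains both copies of a bit. Then $\alpha$ and $\beta$ determine the block, so $f=f'$. ∎

**Proof of Lemma 2.** Addition is a semilattice in which the names are pairwise incomparable and lie strictly between $\bot$ and $\bar0$. Its height is two. The element $\bar1$ is neutral, because a pair containing the empty word exposes nothing.

*Products.* Let $y_1,\dots,y_k\in F$ and $y=y_1\cdots y_k$. We claim that every bracketing of $\hat y_1\otimes\cdots\otimes\hat y_k$ has value $\hat y$ if the following two conditions hold, and value $\bot$ otherwise:

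- $y\in F$;
- every long piece $f$ of $y$ with $\varphi(\tau(f))=1$ has at least $\ell+2$ of its letters in a single $y_i$.

View the bracketing as a binary tree whose nodes are factors of $y$. By induction, a node whose value is not $\bot$ lies in $F$ and has its name as value. This settles the case $y\notin F$. If $y\in F$, all nodes lie in $F$. The result is then $\bot$ exactly when the children of some node expose a $\tau$ with $\varphi(\tau)=1$.

Fix a long piece $f$ of $y$. Since $|f|\le2\ell+3$, two disjoint nodes cannot both contain $\ell+2$ letters of $f$. The nodes containing that many letters therefore form a path starting at the root. If some $y_i$ contains that many, the path ends at a leaf. Otherwise it ends at an inner node, and the children of that node expose $\tau(f)$.

Conversely, the two short fragments in any exposure lie in one long piece $f$ of $y$. The exposure occurs at the end of the path for $f$, and the exposed string is $\tau(f)$. This proves the claim.

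The claim gives associativity on names, and associativity is immediate when a factor is $\bar0$ or $\bot$. The claim also gives the second statement of the lemma.

*Distributivity.* Consider the identity $a\otimes(b\oplus c)=(a\otimes b)\oplus(a\otimes c)$. It is immediate if $b=c$ or one of the three elements is $\bar0$. Otherwise the left side is $\bot$, and both products on the right are nonzero. So the right side is $\bot$ unless $a\otimes b=a\otimes c\ne\bot$.

In that case $a=\hat y$, $b=\hat z$ and $c=\hat z'$, with $\widehat{yz}=\widehat{yz'}$. By Lemma 1(a), $yz$ and $yz'$ have a common context $(\gamma,\delta)$. Then $(\gamma y,\delta)$ is a common context of $z$ and $z'$. Lemma 1(b) gives $b=c$, a contradiction. The other distributive law is symmetric. ∎

**Proof of Lemma 3.** Only multiplication refers to $\varphi$. All pieces of a word, except possibly the first and last, are whole blocks. A name is therefore specified by its number of pieces and by the names of its first and last piece. This takes $O(\ell+\log m)$ bits.

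To multiply nonempty names $\hat y$ and $\hat z$, choose representatives $f$ and $g$ of the two pieces that meet. For a name $(\alpha,\beta)$, do this by setting to zero the bits that occur in neither $\alpha$ nor $\beta$.

If $f$ ends with $\dashv$ and $g$ starts with $\vdash$, concatenate the two sequences. Otherwise test whether $fg$ is a fragment, by trying every offset in a block, and merge the two pieces if it is. Return $\bot$ if this test fails or there are more than $m$ pieces. Finally, if $f$ and $g$ are short and $fg$ is a long fragment, evaluate $\varphi(\tau(fg))$ and return $\bot$ if the value is $1$. ∎

**Proof of Lemma 4.** The query modules have no exits, so no box $b_a$ is ever popped. Consider the part of a computation that pushes the segment ${\vdash}u_t\#u_t{\dashv}$.

It chooses $i$ and produces the label ${\vdash}i$, followed by $u_t$. It then calls $W$, which chooses $j$ and produces $j\#i$. It continues with $u_t$ and $j{\dashv}$, and arrives at $e_0$. There is exactly one such part for each pair $(i,j)$, and its label is
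$${\vdash}\,i\,u_t\,j\,\#\,i\,u_t\,j\,{\dashv}=B_{iu_tj}.$$

Every transition label has length at most $\ell+1$. By Lemma 2, a computation has weight $\bot$ if $\varphi$ equals $1$ on one of its $m$ blocks, and weight $\mathsf{ok}$ otherwise. Summing over all computations proves the lemma. ∎

**Proof of Lemma 5.** We use the following standard consequence of Hoeffding's lemma [20, Chapter 2]. Suppose that each of $M$ random variables is an average of $k$ independent Boolean variables and has mean at most $\mu$. Then their expected maximum is at most $\mu+\sqrt{\ln M/(2k)}$.

Draw the $X_t$ independently. Each is zero with probability $1/2$, and a uniformly random unit vector otherwise. Fix the coins so that the success probability, over this input and a uniform index $t$, is at least $2/3$. We may assume that the algorithm stops after $T$ reads on every advice string.

Independently choose a uniform set $J$ of $k=200s$ indices. An advice string *wins* $t\in J$ if the run on $t$ with that advice is correct and reads no $X_{t'}$ with $t'\in J\setminus\{t\}$. The expected fraction of $J$ won by the true advice is at least
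$$\frac23-T\,\frac{k-1}{K-1}\ \ge\ \frac23-\frac{T}{2N}.$$

Now condition on $J$ and on the inputs outside $J$, and fix an advice string. Whether it wins $t$ depends only on $X_t$, so these $k$ events are independent. If it does not win when $X_t=0$, its winning probability is at most $1/2$. If it does win when $X_t=0$, it errs on every unit vector whose nonzero position is not read in that run. In both cases the probability is at most $1/2+T/(2N)$.

The true advice does no better than the best of the $2^s$ advice strings. Hence
$$\frac23-\frac{T}{2N}\ \le\ \frac12+\frac{T}{2N}+\sqrt{\frac{s\ln2}{400s}}\ \le\ \frac12+\frac{T}{2N}+\frac1{20}.$$
It follows that $T\ge7N/60>N/9$. ∎

**Proof of Theorem 1.** Put
$$L=z\log r,\qquad m=\lfloor n/(2z+3)\rfloor,\qquad N=m\theta^2,\qquad K=400sN.$$
Take the semirings $D_\varphi$ for all functions $\varphi$ on $\ell=L+2\log\theta$ bits. By Lemma 3, they have a common domain of size $(rsn\theta)^{O(1)}$. The weights of $\mathcal R_{\theta,r}$ do not depend on $\varphi$.

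Since $Km\le400sn^2\theta^2\le2^L$, we can choose $K$ queries $q(u_1,\dots,u_m)$ in which all $Km$ strings are distinct. Each has height at most $n$. By Lemma 4, they compute the ORs of $\varphi$ over $K$ disjoint sets of $N$ arguments.

Given $X_1,\dots,X_K$, let $\varphi$ take these values on those sets and be zero elsewhere. By Lemma 3, each table lookup can be simulated by reading at most one input bit. A table scheme thus yields an algorithm as in Lemma 5, and it needs at least $N/9$ lookups. ∎

**Proof of Theorem 2.** A product of two elements with the same tag has that tag or equals $\bot$. So a product of three nonzero elements that involves two different tags is $\bot$ under both bracketings. All other cases of associativity involve $\bar0$ or lie within one $D_\varphi$.

If $a,b,c$ are nonzero and $a\otimes b=a\otimes c\ne\bot$, then either $a=\bar1$ or all three lie in one $D_\varphi$. In both cases $b=c$. The same holds on the other side, so distributivity follows as in Lemma 2. The height is two, and Lemma 3 gives the time bound for the operations.

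For the reduction, assume without loss of generality that $\varepsilon\le1$, and put $\gamma=1/(c+\beta+3)$. Given a circuit $\varphi$ with $\ell$ inputs, set
$$\theta=2^{\lfloor\gamma\ell\rfloor},\qquad L=\ell-2\log\theta,\qquad m=\lfloor n/(2L+3)\rfloor.$$
For large $\ell$ we have $1\le m\le2^L$. Preprocess $\mathcal R_{\theta,2}$ with its weights in $D_\varphi\subseteq\mathcal D$. Cover $\{0,1\}^L$ by $\lceil2^L/m\rceil$ queries. By Lemma 4, $\varphi$ is satisfiable exactly when some answer is $\bot$.

Taking majorities over $O(\ell)$ independent copies of the data structure makes all answers correct with probability at least $2/3$. Up to a factor $\mathrm{poly}(|\varphi|)$, the total time is
$$\theta^c+2^L\theta^{2-\varepsilon}=\theta^c+2^\ell\theta^{-\varepsilon}=O\big(2^{(1-\varepsilon\gamma)\ell}\big).$$
So we may take $\delta=\varepsilon\gamma$. ∎

## B Proofs of Section 4

We prove Theorem 3. Put $y=x+n/\theta$. The hypotheses imply $y\to\infty$ and $n/\log y\to\infty$. Implicit constants may depend on $\Gamma$.

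**Upper bound.** By Gelfand's formula, $\Gamma$ has $\lambda^{(1+o(1))z}$ walks of length at most $z$.

If $x\ge n/\theta$, take the largest $z$ for which this number is at most $x$, and store the corresponding matrices.

Otherwise store only the matrices $A_b$. Take the largest $z$ for which the number of walks is at most $y/\log^2y$, and compute their matrices during the query. Each costs at most $\theta^3$ multiplications. Since $y\le2n/\theta$, the total is at most $2n\theta^2/\log^2y$, which is of lower order.

In both cases $z=(1-o(1))\log_\lambda y$, and Proposition 1 gives the upper bound.

**The hard instance.** Give each module entries $1,\dots,\theta$ and no exits. For each of its boxes $b$ and all $i,j$, add a transition from $i$ to $\langle b,j\rangle$ whose weight is the single letter $(i,b,j)$.

The semiring consists of the sets of words of length at most $n$ over these letters. Addition is union. Multiplication is concatenation, with words longer than $n$ discarded. This semiring is finite.

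Source and target are entry $1$. For a walk $w=b_1\cdots b_n$ from the root, the answer is
$$P_w=\{(i_0,b_1,i_1)(i_1,b_2,i_2)\cdots(i_{n-1},b_n,i_n):\ i_0=i_n=1\}.$$
Fix a scheme with at most $x\theta^2$ stored elements and at most $T$ multiplications per query. We write $w(p,q]$ for the factor at positions $p+1,\dots,q$.

**A random query.** Some strongly connected component of $\Gamma$ has spectral radius $\lambda$. By the Perron–Frobenius theorem, it has a positive right eigenvector $v$ for $\lambda$. Let $w$ follow a fixed path from the root to this component. Inside the component, it takes each edge $a\to a'$ with probability $v_{a'}/(\lambda v_a)$.

These probabilities telescope. Hence there is a constant $C$ such that, given any past, any prescribed $t$ next edges have probability at most $C\lambda^{-t}$. For $p<p'\le n-t$, it follows that
$$\Pr\big[\,w(p,p+t]=w(p',p'+t]\,\big]\le C\lambda^{-t}.\tag{1}$$
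Indeed, given the first $p'$ edges, at most one continuation of length $t$ produces equality.

Choose $i_1,\dots,i_{n-1}$ uniformly, independently of each other and of $w$. Let $\pi\in P_w$ be the resulting word.

**Parse trees.** Trace $\pi$ backwards from the output of the program for $w$, breaking ties by a fixed rule. At an addition, follow an operand containing the current word. At a multiplication, split the word into parts belonging to the two operands. If one part is empty, follow the other. Otherwise create an inner node and follow both.

The result is a binary tree of nonempty intervals. Its inner nodes are labeled with multiplications, and its leaves with stored elements.

Suppose that the trace meets a value $V$ at the interval $(p,q]$. Induction along the trace gives
$$\{\pi(0,p]\}\otimes V\otimes\{\pi(q,n]\}\subseteq P_w.$$
So $V$ contains no word shorter than $q-p$. Each of its words of length $q-p$ starts at $i_p$, ends at $i_q$, and has box sequence $w(p,q]$. The *type* $(i_p,w(p,q],i_q)$ can therefore be read from the shortest words of $V$, and depends on $V$ alone.

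**Charged nodes.** Fix $0<\varepsilon<1/4$, and put
$$\mu=\max_{t\ge0}t\lambda^{-t},\qquad z=\big\lceil\log_\lambda\big(C(1+\mu)y/\varepsilon^2\big)\big\rceil.$$
A factor of $w$ is *frequent* if it has more than $1+\varepsilon\theta$ occurrences. An inner node $(p,q]$ is *charged* if $q-p>z$ and $w(p,q]$ is not frequent. Let $Q$ be the number of charged nodes.

**Lemma 6.** $\displaystyle \mathbb E[Q]\ge\frac{(1-2\varepsilon)n-O(\log(x\theta))}{z}-1.$

*Proof.* Every ancestor of a charged node is charged. The maximal uncharged nodes therefore partition $(0,n]$ into $Q+1$ intervals. Define the *excess* of an interval of length $t$ as $\max(t-z,0)$. Then $n$ is at most $z(Q+1)$ plus the total excess. An interval of the partition with positive excess is frequent or is a leaf. We bound three contributions.

*Frequent intervals.* A frequent interval of length $t>z$ contains $t-z+1$ windows of length $z$, all frequent. By (1) and Markov's inequality, a given window is frequent with probability at most $Cn\lambda^{-z}/(\varepsilon\theta)\le\varepsilon$. The expected excess of these intervals is at most $\varepsilon n$.

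*Leaves with $0<p<q<n$.* A stored element of type $(i,u,j)$ is such a leaf at a given position with probability at most $C\lambda^{-|u|}\theta^{-2}$. Also $\max(|u|-z,0)\,\lambda^{-|u|}\le\mu\lambda^{-z}$. Summing over elements and positions bounds the expected excess by $xnC\mu\lambda^{-z}\le\varepsilon n$.

*The first and last leaves.* Each has length at least $t$ with probability at most $x\theta^2C\lambda^{-t}$. Their expected lengths are therefore $O(\log(x\theta))$. ∎

**Lemma 7.** $\mathbb E[Q]\le(1+\varepsilon)T/\theta^2+O(1).$

*Proof.* Set aside the root and every node $(p,n]$ whose factor is also a prefix of $w$. By (1), the expected number of these nodes is at most $1+\sum_{t\ge1}C\lambda^{-t}=O(1)$.

Now fix $w$ and one multiplication of its program. If this multiplication ever labels an inner node, its operands have fixed types $(i,u_1,k)$ and $(k,u_2,j)$, with $u_1,u_2$ nonempty. It can label $(p,q]$ only if $w(p,q]=u_1u_2$ and
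$$(i_p,\ i_{p+|u_1|},\ i_q)=(i,k,j).$$
This has probability at most $\theta^{-3}$ if the interval touches neither end of $w$. It has probability at most $\theta^{-2}$ if the interval touches exactly one end.

For the node to be charged, $u_1u_2$ must have at most $1+\varepsilon\theta$ occurrences. Among the occurrences not set aside, at most one touches an end. The expected number of remaining charged nodes with this label is thus at most
$$\theta^{-2}+\varepsilon\theta\cdot\theta^{-3}=(1+\varepsilon)\theta^{-2}.$$
Sum over the at most $T$ multiplications, and average over $w$. ∎

**Lower bound.** Lemmas 6 and 7 give
$$T\ge\frac{\theta^2}{1+\varepsilon}\left(\frac{(1-2\varepsilon)n-O(\log(x\theta))}{z}-O(1)\right).$$
For fixed $\varepsilon$, we have $z=(1+o(1))\log_\lambda y$, $\log(x\theta)=o(n)$ and $z=o(n)$. Since $\varepsilon$ can be arbitrarily small, Theorem 3 follows. ∎

## C Proofs of Section 5

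We prove Theorem 4.

**Reduction to monotone functions.** Let $G$ be the graph whose vertices are the tracks and whose edges are the crossings. It is a disjoint union of $m$ copies of $K_{\theta,\theta}$.

Give the crossing $e$ the weight $a_e$. Give the $p$-th step of track $v$ on bit $\sigma$ the weight $y_{v,p,\sigma}$. Use the same weights in both modules of a level, and set all other weights to $\bar1$.

Let these variables range over $\{\bar0,\bar1\}$, which is a copy of the Boolean semiring. Each stored value $g$ is then a monotone Boolean function of the variables. Each query program is a monotone function of the stored values it reads.

We consider queries $w$ that have bit $0$ at the levels of items 1, 3 and 5. Such a query selects one string in $\{0,1\}^L$ for each side of each stage. Write $w^v$ for the string read along track $v$. For an edge $e=vv'$ with $v$ on the left, put $w^e=w^vw^{v'}$. The answer is
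$$f_w=\bigvee_{e=vv'}\Big(a_e\wedge\bigwedge_{p=1}^{L}\big(y_{v,p,w^v_p}\wedge y_{v',p,w^{v'}_p}\big)\Big).$$

**Choosing the query.** For $u\in\{0,1\}^{2L}$, let $P(e,u)$ be the assignment whose ones are exactly $a_e$ and the $2L$ variables selected by $u$ on the two tracks of $e$. For a stored value $g$, put
$$U(g,e)=\{u:\ g(P(e,u))=1\}.$$
A coordinate is *free* for $(g,e)$ if two members of $U(g,e)$ differ in it.

Suppose that more than $L/2$ coordinates are not free. Then a uniformly random query has $w^e\in U(g,e)$ with probability less than $2^{-L/2}\le1/(sm\theta^2)$. There are $sm\theta^2$ pairs $(g,e)$. By the union bound, we can fix a query $w$ such that whenever $w^e\in U(g,e)$, each track of $e$ has at least $L/2$ free positions. Put
$$E_g=\{e:\ g(P(e,w^e))=1\}.$$

**A random negative input.** Define an assignment $Z$ as follows. Independently, each track is *intact* with probability $1/2$. Otherwise it is *cut* at a uniformly random position $p$, which sets $y_{v,p,w^v_p}=0$. Set $a_e=0$ exactly when both tracks of $e$ are intact. All other variables are $1$. Then $f_w(Z)=0$ always.

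For $e\in E_g$, put
$$\rho(g,e)=\Pr[\,g(Z)=0\mid\text{both tracks of }e\text{ are intact}\,].$$

**Lemma 8.** *Every stored value $g$ satisfies $\sum_{e\in E_g}\rho(g,e)<11$.*

*Proof.* Say that $e'\in E_g$ *fires* if one of its tracks is intact and the other is cut at a position free for $(g,e')$. In that case some $u\in U(g,e')$ differs from $w^{e'}$ at this position. Then $P(e',u)\le Z$, so $g(Z)=1$.

Fix $e\in E_g$, and condition on both of its tracks being intact. We obtain two bounds.

- If an endpoint of $e$ has degree $k$ in $E_g$, its other $k-1$ edges fire independently, each with probability at least $1/4$. So $\rho(g,e)\le(3/4)^{k-1}$.
- If a maximum matching of $E_g$ has $\nu$ edges, at least $\nu-2$ of them avoid the endpoints of $e$. They fire independently, each with probability at least $2\cdot\frac12\cdot\frac14=\frac14$. So $\rho(g,e)\le(3/4)^{\nu-2}$.

With $\eta=\sqrt{3/4}$, the geometric mean of these bounds gives $\rho(g,e)\le\eta^{k-1}\eta^{\nu-2}$.

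By Kőnig's theorem, the bipartite graph $E_g$ has a vertex cover of size $\nu$. Also $k\eta^{k-1}<3$ for every $k\ge1$, the maximum being at $k=7$. Summing over the edges at each vertex of the cover gives
$$\sum_{e\in E_g}\rho(g,e)\le3\nu\eta^{\nu-2}<9/\eta<11.\qquad∎$$

**Completing the proof.** Let $\mathcal S$ be the set of stored values on which the output of the program for $w$ depends. For every edge $e$ and every outcome of $Z$, we have $f_w(P(e,w^e))=1$ and $f_w(Z)=0$. Since the program is monotone, some $g\in\mathcal S$ satisfies $e\in E_g$ and $g(Z)=0$. Hence, for every edge $e$,
$$\sum_{g\in\mathcal S:\ e\in E_g}\rho(g,e)\ge1.$$
Summing over the $m\theta^2$ edges and applying Lemma 8 gives $m\theta^2\le11|\mathcal S|$. This proves Theorem 4. ∎
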